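\documentclass[10pt,a4paper]{amsart}
\usepackage[margin=3.25cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title[Generic asymptotic periodicity in causal hardmax transformers]{Generic asymptotic periodicity in causal pure-attention\\ hardmax transformers with dissipative values}
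\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Infinitely deep hardmax transformers are known to cluster their input when they have one head, a symmetric positive definite attention matrix, and a positive scalar value matrix. We remove all three restrictions for weight-tied, pure-attention transformers with a causal mask. The number of heads is arbitrary. The value matrices must satisfy a dissipativity condition, which holds for instance when they are symmetric positive definite. The attention matrices can be any invertible matrices, or generic matrices of any positive rank. We prove that, for almost every input, every token converges to a periodic orbit. The proof uses no energy functional. When the values are positive scalars, the attention matrices need only be nonzero, convergence is exponential, and tokens cluster on a finite set determined by the leaders. Periodic orbits cannot be replaced by equilibria: with positive scalar values, any $H$ positive definite heads that are not all proportional, in dimension larger than $2H$, run every finite-state map when suitably prompted.
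\end{abstract}
\maketitle

\section{Introduction}

What does self-attention do to its input when it is applied many times? Alcalde, Fantuzzi and Zuazua \cite{AFZ} answered this question for pure-attention hardmax transformers with one head, a symmetric positive definite attention matrix, and a positive scalar value matrix. In that case a few tokens, the \emph{leaders}, stop moving, and the others converge to cluster points that the leaders determine. The proof rests on the fact that the norm of each token increases from layer to layer. This monotonicity can fail for non-symmetric attention, for general value matrices, and for several heads, and all three cases are posed as open problems in \cite[\S7]{AFZ}.

In this work we treat the three cases together, for transformers with the causal mask used in language models. Fix $H$ heads with attention matrices $A_h\in\R^{d\times d}$ and value matrices $V_h\in\R^{d\times d}$. Put $V=\sum_hV_h$, suppose that $I+V$ is invertible, and set $\Gamma_h=(I+V)^{-1}V_h$. Tokens $z_1,\dots,z_n\in\R^d$ evolve by
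\begin{subequations}\label{eq:model}
\begin{equation}\label{eq:model-a}
z_i^{t+1}=z_i^t+\sum_{h=1}^H\Gamma_h\big(y_{i,h}^t-z_i^t\big),
\qquad y_{i,h}^t=\frac1{|\mathcal C_{i,h}^t|}\sum_{j\in\mathcal C_{i,h}^t}z_j^t,
\end{equation}
where head $h$ of token $i$ \emph{attends to} the indices in
\begin{equation}\label{eq:model-b}
\mathcal C_{i,h}^t=\argmax_{j\le i}\ \ip{A_hz_i^t}{z_j^t}.
\end{equation}
\end{subequations}
The constraint $j\le i$ is the causal mask. Removing it and taking $H=1$ and $V=\alpha I$ gives the model of \cite{AFZ}. We write $[n]=\{1,\dots,n\}$.

\subsection{Our results}

\subsubsection{Asymptotic periodicity}

\begin{definition}
Token $z_i$ is a \emph{leader} if, for all large $t$, each of its heads attends only to tokens located at $z_i^t$. It is \emph{asymptotically periodic} if $z_i^t-p_i^t\to0$ for some periodic sequence $(p_i^t)_{t}$, called its \emph{limit orbit}.
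\end{definition}

Leaders stop moving after finitely many layers, and $z_1$ is always a leader. If the heads in a set $J\subseteq[H]$ attend to other tokens and the remaining heads attend to $z_i$ itself, then the linear part of \eqref{eq:model-a} in $z_i$ is
\[
M_J=I-\sum_{h\in J}\Gamma_h .
\]

\begin{assumption}[Dissipative values]\label{ass}
There are a subspace $W\subseteq\R^d$ containing the ranges of all $\Gamma_h$, a norm $|\cdot|$ on $\R^d$, and $\rho\in(0,1)$ such that $|M_Jx|\le\rho|x|$ for all $x\in W$ and all non-empty $J\subseteq[H]$.
\end{assumption}

The assumption holds whenever the $V_h$ are symmetric positive definite, commuting or not, and on an open set of non-symmetric matrices around these. For one head it says exactly that the powers of $(I+V)^{-1}$ converge, and it is then close to necessary (Section~\ref{sec:model}).

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, together with one of the following conditions:
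\begin{enumerate}[(a)]
\item every $A_h$ is invertible;
\item $A_h=K_h^\top Q_h$ with $Q_h,K_h\in\R^{r\times d}$, where $r\ge1$ is arbitrary and $(Q_h,K_h)_{h\in[H]}$ lies outside a Lebesgue null set that depends on the value matrices;
\item $V_h=\alpha_hI$ with $\alpha_h>0$, and $A_h\ne0$, for every $h$.
\end{enumerate}
Then, for every $n$ and Lebesgue almost every input $Z^0\in\R^{n\times d}$:
\begin{enumerate}[(i)]
\item Every token of \eqref{eq:model} is asymptotically periodic.
\item If $W=\R^d$, each point of the limit orbit of $z_i$ equals $\sum_jB_jv_j$, where the $v_j$ are the final values of the leaders with index $j\le i$. The matrices $B_j$ sum to $I$ and belong to a countable set that depends only on the value matrices.
\end{enumerate}
\end{theorem}

Thus quasi-periodic motion, Cantor attractors and chaos are confined to a null set of inputs. No symmetry, definiteness or smallness is required of the $A_h$.

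\begin{remark}\label{rem:vocab}
Texts repeat words, so their embeddings are not generic points of $\R^{n\times d}$. The proof covers them as well. For almost every embedding of a finite vocabulary in $\R^d$, the conclusions hold simultaneously for all texts of all lengths.
\end{remark}

\subsubsection{Clustering around leaders}
For scalar values $V_h=\alpha_hI$ we have $\Gamma_h=\gamma_hI$, where $\gamma_h>0$ and $\gamma=\sum_h\gamma_h<1$. Given a finite non-empty set $L\subset\R^d$, define
\begin{equation}\label{eq:FL}
\Phi_L(x)=(1-\gamma)x+\sum_{h=1}^H\gamma_h\argmax_{v\in L}\ \ip{A_hx}{v}
\end{equation}
wherever all $H$ maximizers are unique. Let $\mathcal S(L)$ be the set of periodic points of $\Phi_L$.

\begin{theorem}\label{thm:scalar}
In case (c) of Theorem~\ref{thm:main}, the following holds for almost every input. Let $z_i$ be a token that is not a leader, and let $L$ be the set of final values of the leaders preceding it. Then $\mathcal S(L)$ is a finite subset of the convex hull of $L$, and $z_i$ converges exponentially fast to a periodic orbit of $\Phi_L$.
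\end{theorem}

All tokens between two consecutive leaders, however many, therefore cluster on the same finite set. In contrast with \cite{AFZ}, the layers may permute the cluster points.

\subsubsection{Every period occurs}
Non-constant limit orbits do not require special weights.

\begin{theorem}\label{thm:program}
Let $V_h=\alpha_hI$ with $\alpha_h>0$, and let $d>2H$. Suppose that $\ip{A_hx}{x}>0$ for all $x\neq0$ and all $h$, and that the $A_h$ are not all proportional. For every map $\pi:[N]\to[N]$ there are a prompt of at most $2N+H-2$ tokens, points $x_1,\dots,x_N\in\R^d$, a linear functional $\psi$, and $\varepsilon>0$ with the following property. Let the input be the prompt followed by any finite sequence of points $x_s$, with each token perturbed by at most $\varepsilon$. Then the prompt tokens never move, and a token $z$ that starts near $x_s$ satisfies
\[
|\psi(z^t)-\pi^t(s)|<1/4\qquad\text{for all }t\ge0 .
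\]
\end{theorem}

Theorem~\ref{thm:main} is proved by induction on the position. Once the earlier tokens are asymptotically periodic, the next one follows, up to vanishing errors, a piecewise affine map whose branches are contractions or the identity. Its discontinuities are the ties in \eqref{eq:model-b}. There are four steps. First, we differentiate the tie equations using derivations of the field $\R$, and deduce that ties have frequency zero (Lemmas~\ref{lem:derivation} and~\ref{lem:frequency}). Second, we show that the number of attention histories grows at an arbitrarily small exponential rate (Lemma~\ref{lem:count}). Third, we combine a Borel--Cantelli argument with a closing argument to find periodic orbits free of ties (Proposition~\ref{prop:cycles}). Finally, we show that one of these captures the token.

\subsection{Related work}

The study of clustering in self-attention as a dynamical system was initiated in \cite{GLPR}. The results closest to ours are the hardmax theorems in \cite{AFZ} and \cite{AGR}. Both concern one unmasked head with symmetric semidefinite attention and scalar values. Our theorems do not contain theirs, since we use a mask and discard a null set of inputs.

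Causal softmax attention has mostly been studied on the sphere. With identity values, almost every input collapses to a single point \cite{KPR,RST}, and particular classes of other value matrices are analyzed in \cite{RST,Nguyen,Yi}. For several heads, gradient structures are studied in \cite{Pendharkar} and the stability of consensus in \cite{Altafini}. For general weights, Mireles James \cite{MJ} finds periodic orbits and gives numerical evidence of chaos. Orbiting tokens have also been observed in trained weight-tied language models \cite{Geiping}. We know of no earlier description of the behavior of almost every input for a multi-head model with unrestricted invertible attention matrices and an open set of value matrices. Theorem~\ref{thm:program} is related to work on programming frozen transformers through their input \cite{ZA,HL}, which concerns finitely many layers.

Our method draws on the theory of piecewise contractions. Such maps are asymptotically periodic when the attractor avoids the discontinuities \cite{CGMU}. The strategy of securing this by counting itineraries and excluding parameters appears in work of Chazelle \cite{Chazelle} and of Gaiv\~ao and Pires \cite{GP}, and the counting argument in Lemma~\ref{lem:count} goes back to Buzzi \cite{Buzzi}. These results do not apply here. In \cite[Theorem~2.2]{GP}, for example, every branch contracts, and the discontinuities are hyperplanes that are perturbed independently. In case (a) we can only shift all queries by one common vector. Moreover, because a token may attend to itself, one branch is the identity, and some discontinuities are quadrics through points that no parameter moves. Lemma~\ref{lem:derivation} and the closing argument in Proposition~\ref{prop:cycles} are the new ingredients that deal with this.

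\subsection{Outline}
Section~\ref{sec:model} discusses the model and Assumption~\ref{ass}. Section~\ref{sec:prelim} sets up the dynamics of one token in a periodic environment. Theorems~\ref{thm:main}, \ref{thm:scalar} and~\ref{thm:program} are proved in Sections~\ref{sec:cycles}, \ref{sec:leaders} and~\ref{sec:program}. Section~\ref{sec:conclusion} lists open problems.

\section{Mathematical modeling of causal multi-head transformers}\label{sec:model}

\subsection{The model}
A multi-head self-attention sublayer with a residual connection maps $z_i$ to $z_i+\sum_hV_hy_{i,h}$. As in \cite{GLPR,AFZ,AGR}, we follow it with the linear normalization $(I+V)^{-1}$, omit the feed-forward sublayer, and use the same weights in every layer. Since $(I+V)^{-1}=I-\sum_h\Gamma_h$, the result is \eqref{eq:model}.

\subsection{Dissipative value matrices}

\begin{lemma}
Assumption~\ref{ass} holds in each of the following cases:
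\begin{enumerate}[(i)]
\item the $V_h$ are symmetric positive semidefinite and have the same range;
\item $V_h=\alpha\widetilde V_h$, where each $\widetilde V_h+\widetilde V_h^\top$ is positive definite and $\alpha>0$ is small enough;
\item $H=1$ and $(I+V)^{-t}$ converges as $t\to\infty$.
\end{enumerate}
For $H=1$ it is equivalent to (iii). With $W=\R^d$ it is an open condition.
\end{lemma}

\begin{proof}
In case (i), let $W$ be the common range. On $W$, the map $M_J=(I+V)^{-1}(I+\sum_{h\notin J}V_h)$ is self-adjoint for the inner product $\ip{(I+V)\,\cdot}{\cdot}$, and its spectrum lies in $(0,1)$. In case (ii), $M_J=I-\alpha\sum_{h\in J}\widetilde V_h+O(\alpha^2)$ contracts the Euclidean norm. In case (iii), $M=(I+V)^{-1}$ has spectral radius less than one on the range of $\Gamma_1=I-M$, so it contracts some norm there. Conversely, under Assumption~\ref{ass} with $H=1$, the increments $M^{t+1}x-M^tx=-M^t\Gamma_1x$ are summable. Openness follows from the continuity of the operator norm.
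\end{proof}

Case (iii) includes the rank-one matrices $V=uv^\top$ with $v^\top u>0$. An instance is simulated, without the mask, in \cite[\S7]{AFZ}.

\begin{remark}
For one head, Assumption~\ref{ass} is necessary up to eigenvalues that are roots of unity. Let $M=(I+V)^{-1}$, and suppose that there is no $k\geq1$ for which $M^{kt}$ converges. Then, for almost every $e$, the sequence $M^te$ is not asymptotically periodic and $\inf_t\|M^te\|>0$, where $\|\cdot\|$ is the Euclidean norm. Take $A=-I$, $n=2$, $z_2^0=z_1^0+e$, and $\|z_1^0\|<\inf_t\|M^te\|$. The second token attends to the first at every layer, so $z_2^t=z_1^0+M^te$. Hence Theorem~\ref{thm:main}(i) fails on a set of positive measure.
\end{remark}

\subsection{A limit cycle with two heads}

\begin{example}
Let $d=4$, $V_1=V_2=I$, $A_1=\operatorname{diag}(2,1,2,1)$ and $A_2=\operatorname{diag}(1,2,1,2)$. Put
\[
a_\pm=(\pm5,\mp9,8,-6),\qquad b_\pm=(\mp9,\pm5,-6,8),\qquad x_\pm=(\pm1,\pm1,1,1),
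\]
and take the input $(a_+,a_-,b_+,b_-,x_+)$. In both heads, each of the first four tokens gives itself a score of at least $295$ and gives the other five points at most $33$. These four tokens are leaders. The scores of $x_+$ are $(11,9,-17,9,6)$ in the first head and $(-17,9,11,9,6)$ in the second. It therefore moves to $(x_++a_++b_+)/3=x_-$, and by symmetry it returns to $x_+$ at the next layer. All maxima are strict, so the oscillation persists for nearby inputs.
\end{example}

\section{Preliminary observations}\label{sec:prelim}

Assumption~\ref{ass} is in force from now on.

\subsection{Translating the input shifts the queries}
Write $z_i^t=x_i^t+u$ for a fixed $u\in\R^d$. Then the $x_i$ obey \eqref{eq:model-a} with the scores $\ip{A_h(x_i+u)}{x_j}$. We may therefore keep the input fixed and regard $u$ as a parameter that enters only the queries.

More generally, let $q_h:\R^m\times\R^d\to\R^d$ be polynomial maps such that
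\begin{equation}\label{eq:nondeg}
\xi\mapsto\ip{q_h(\xi,x)}{e}\ \text{ is not identically zero, for all }h,\ x\in\R^d\text{ and }e\ne0 .
\end{equation}
We also allow any \emph{mask} given by sets $\mathcal N_i$ with $i\in\mathcal N_i\subseteq[i]$, and consider \eqref{eq:model-a} for tokens $x_i$ with
\begin{equation}\label{eq:query}
\mathcal C_{i,h}^t=\argmax_{j\in\mathcal N_i}\ \ip{q_h(\xi,x_i^t)}{x_j^t}.
\end{equation}
Let $\F\subset\R$ be a countable field containing the coefficients of the $q_h$, the entries of the $\Gamma_h$, and the entries of a basis of $W$. Theorem~\ref{thm:main} will follow from the next result.

\begin{theorem}\label{thm:query}
For almost every $\xi\in\R^m$ the following holds. For every $n$, every mask and every input in $\F^{n\times d}$, all tokens are asymptotically periodic, and their limit orbits lie in $\F^d$.
\end{theorem}

We call $\xi$ \emph{generic} if its coordinates are algebraically independent over $\F$. Almost every $\xi$ is generic, and by \eqref{eq:nondeg} a generic $\xi$ satisfies
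\begin{equation}\label{eq:noties}
\ip{q_h(\xi,x)}{e}\ne0\qquad\text{for all }x,e\in\F^d\text{ with }e\neq0 .
\end{equation}

\subsection{One token in a periodic environment}
An \emph{environment} consists of a period $\tau\ge1$, finite non-empty sets $P_\phi\subset\F^d$ indexed by the \emph{phases} $\phi\in\Z/\tau\Z$, a point $o\in\F^d$, and a positive integer $R$. The sets $P_\phi$ will be the limit positions of the earlier tokens, and $o$ will be the initial value of the token under study.

A \emph{label} at phase $\phi$ is an element $b\in P_\phi\cup\{*\}$, where $*$ stands for the token itself. We put $b(x)=b$ for $b\in P_\phi$, and $*(x)=x$. A \emph{choice} $a$ consists of a phase $\phi$ and labels $a_1,\dots,a_H$ at that phase. It acts by
\[
g_a(x,\phi)=\Big(x+\sum_h\Gamma_h\big(a_h(x)-x\big),\ \phi+1\Big).
\]
The choice is \emph{idle} if all its labels are $*$. Otherwise it contracts $o+W$ by the factor $\rho$. We require $R$ to be so large that all choices preserve
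\[
D=\{x\in o+W:|x-o|\le R\}.
\]
There are countably many environments. For each of them the set $\mathcal A$ of choices is finite, and the \emph{state space} $X=D\times\Z/\tau\Z$ is compact. For states $w=(x,\phi)$ and $w'=(x',\phi')$, we set $|w-w'|=|x-x'|$ if $\phi=\phi'$, and $|w-w'|=2R+1$ otherwise.

A choice $a$ of phase $\phi$ is \emph{$\xi$-admissible} at $(x,\phi)$ if, for every $h$, the label $a_h$ maximizes $b\mapsto\ip{q_h(\xi,x)}{b(x)}$. A \emph{$\xi$-path} is a finite, one-sided or two-sided sequence $(w_t,a_t)$ in $X\times\mathcal A$ such that $a_t$ is $\xi$-admissible at $w_t$, $w_{t+1}=g_{a_t}(w_t)$, and no $\tau$ consecutive choices are idle. The sequence $(a_t)$ is its \emph{word}.

A head $h$ and two distinct labels $b,b'$ of phase $\phi$ define a \emph{comparison} $(e,f)$ of that phase,
\[
e(x)=b(x)-b'(x),\qquad f(\xi,x)=\ip{q_h(\xi,x)}{e(x)}.
\]
There are finitely many comparisons, and they are polynomials with coefficients in $\F$. The function $f$ can vanish for two reasons, which we keep apart:
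\begin{align*}
\Sigma_\xi&=\{(x,\phi)\in X: f(\xi,x)=0\text{ and }e(x)\ne0\text{ for some comparison of phase }\phi\},\\
C&=\{(x,\phi)\in X:x\in P_\phi\}.
\end{align*}
We call the states in $\Sigma_\xi$ \emph{ties} and those in the finite set $C$ \emph{collisions}. Let $\eta(x,\phi)$ be the minimum of $|e(x)|$ over the comparisons of phase $\phi$. This function is continuous and vanishes exactly on $C$.

With $\lambda=\rho^{1/\tau}$, the definitions give the following facts.
\begin{enumerate}[(P1)]
\item The maps $g_a$ do not depend on $\xi$ and do not increase distances. The composition of $\ell$ consecutive maps of a path has Lipschitz constant at most $\rho^{-1}\lambda^\ell$.
\item Admissibility of a given choice is a closed condition on $(w,\xi)$. Since $\mathcal A$ is finite, every choice that is admissible close enough to $(w,\xi)$ is admissible at $(w,\xi)$.
\item The set $\Sigma_\xi\cup C$ is the union of the zero sets of the functions $f(\xi,\cdot)$, so it is closed. Outside it, exactly one choice is admissible.
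\item At a state $w\notin\Sigma_\xi$, all admissible choices give the same successor $F_\xi(w)$. By (P2), $F_\xi$ is continuous on $X\setminus\Sigma_\xi$.
\end{enumerate}
A \emph{cycle} is a periodic orbit of $F_\xi$ in $X\setminus\Sigma_\xi$. It may contain collisions.

\section{Emergence of periodic orbits}\label{sec:cycles}

In Sections~\ref{ss:ties}--\ref{ss:closing} the environment is fixed.

\subsection{Ties are rare}\label{ss:ties}
A path that starts in $\F^d$ meets no ties, by \eqref{eq:noties}. We also need to control paths that start at limit points, whose coordinates may depend on $\xi$ in an arbitrary way. The next lemma shows that the contraction erases this dependence.

\begin{lemma}\label{lem:derivation}
Let $\xi$ be generic and $\delta>0$. A $\xi$-path $(w_t,a_t)_{t\ge0}$ visits $\Sigma_\xi\cap\{\eta\ge\delta\}$ only finitely many times.
\end{lemma}

\begin{proof}
Complete $\xi_1,\dots,\xi_m$ to a transcendence basis of $\R$ over $\F$. In characteristic zero, derivations extend to algebraic extensions \cite[Ch.~VIII, \S5]{Lang}. Hence there are additive maps $\partial_1,\dots,\partial_m:\R\to\R$ that satisfy the Leibniz rule, vanish on $\F$, and have $\partial_i\xi_j=\delta_{ij}$. We apply them to vectors entrywise. They are not continuous, and we only apply them to exact polynomial identities.

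Write $w_t=(x_t,\phi_t)$. Then $x_t=T_tx_0+c_t$, where the matrix $T_t$ and the vector $c_t$ have entries in $\F$, and $T_t\to0$ on $W$ by (P1). Let $\partial$ be any non-empty composition of the $\partial_i$. Since $x_0\in o+W$ and $W$ has a basis in $\F^d$, we have $\partial x_0\in W$. Therefore
\begin{equation}\label{eq:forget}
\partial x_t=T_t\,\partial x_0\longrightarrow0\qquad\text{as }t\to\infty .
\end{equation}

Suppose that there are infinitely many visits. Then there are a comparison $(e,f)$ and a subsequence along which $f(\xi,x_t)=0$ and $x_t\to x$, with $|e(x)|\ge\delta$. Apply $\partial_{i_1}\cdots\partial_{i_k}$ to the identity $f(\xi,x_t)=0$. As $f$ has coefficients in $\F$, the Leibniz rule gives
\[
0=\frac{\partial^kf}{\partial\xi_{i_1}\cdots\partial\xi_{i_k}}(\xi,x_t)+E_t .
\]
Here $E_t$ is a sum of a fixed number of terms. Each is an ordinary partial derivative of $f$ at $(\xi,x_t)$, multiplied by one or more entries of vectors of the form $\partial x_t$. By \eqref{eq:forget}, $E_t\to0$. In the limit, the polynomial $f(\cdot,x)$ vanishes at $\xi$ together with all its derivatives. It is then identically zero, which contradicts \eqref{eq:nondeg} because $e(x)\ne0$.
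\end{proof}

Collisions can recur, for instance when a token merges with an earlier one, so we set the recurrent ones aside. Fix a generic $\xi^0$. It has finitely many cycles that meet $C$, possibly none. Their states satisfy finitely many strict inequalities, so they remain cycles for all $\xi$ near $\xi^0$.

By (P2) there is $\delta_0>0$ with the following property. If $\bar w$ lies on one of these cycles, $|w-\bar w|<\delta_0$ and $\|\xi-\xi^0\|<\delta_0$, then every $\xi$-admissible choice at $w$ is $\xi^0$-admissible at $\bar w$. We take $\delta_0$ small enough for the cycles to persist, and we let $U\subseteq X$ be the open $\delta_0$-neighborhood of their union. By (P1), for $\|\xi-\xi^0\|<\delta_0$,
\begin{equation}\label{eq:trap}
\text{every forward infinite $\xi$-path that meets $U$ converges to one of these cycles.}
\end{equation}

\begin{lemma}\label{lem:frequency}
Let $\nu(T)$ be the largest number of visits to $\Sigma_{\xi^0}\cup C$ made by a $\xi^0$-path of length $T$ that avoids $U$, with $\nu(T)=0$ if there is no such path. Then $\nu(T)/T\to0$.
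\end{lemma}

\begin{proof}
Otherwise there are such paths, with lengths $T\to\infty$, that make at least $cT$ visits for some $c>0$. Extend each of them arbitrarily to a point of the compact space $(X\times\mathcal A)^{\mathbb N}$, and average the Dirac masses at its first $T$ shifts. Let $\mu$ be a weak limit point of these averages. It is a shift-invariant probability measure.

Being a path that avoids $U$ is expressed by closed conditions on blocks of bounded length, so $\mu$ is carried by such paths. The set $\Sigma_{\xi^0}\cup C$ is closed, so $\mu\{w_0\in\Sigma_{\xi^0}\cup C\}\ge c$. Hence $\mu$ gives positive mass to $\{w_0\in\Sigma_{\xi^0},\ \eta(w_0)\ge\delta\}$ for some $\delta>0$, or to $\{w_0=\bar w\}$ for some $\bar w\in C$.

By Poincar\'e recurrence, some path that avoids $U$ returns to the corresponding set infinitely often. In the first case this contradicts Lemma~\ref{lem:derivation}. In the second case, the states between two visits to $\bar w$ have coordinates in $\F$, so they are not ties by \eqref{eq:noties}. They form a cycle that meets $C$. Such a cycle lies in $U$, which is again a contradiction.
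\end{proof}

\subsection{There are few attention histories}

\begin{lemma}\label{lem:count}
For every $\varepsilon>0$ there is an open ball $\mathcal B$ centered at $\xi^0$, of radius at most $\delta_0$, with the following property. Let $\mathcal W_\ell$ be the set of words of all $\xi$-paths of length $\ell$ that avoid $U$, as $\xi$ ranges over $\mathcal B$. Then $|\mathcal W_\ell|=O(\mathrm e^{\varepsilon\ell})$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:frequency}, choose $T$ with $|\mathcal A|^{\nu(T)}\le\mathrm e^{\varepsilon T}$. The $\xi^0$-paths of length $T$ that start at a given state and avoid $U$ form a tree. By (P3) it branches only on $\Sigma_{\xi^0}\cup C$, so there are at most $\mathrm e^{\varepsilon T}$ such paths.

For each word of length $T$, the set of pairs $(w,\xi)$ from which it generates a $\xi$-path avoiding $U$ is closed. Thus only words that occur at $(w,\xi^0)$ can occur near $(w,\xi^0)$. By compactness of $X$, there are $\delta>0$ and a ball $\mathcal B$ such that at most $\mathrm e^{\varepsilon T}$ words of length $T$ occur as $\xi$ ranges over $\mathcal B$ and $w$ ranges over any set of diameter at most $\delta$.

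Cover $X$ by $N_0$ sets of diameter at most $\delta$, each within one phase. Fix one of them and the first $jT$ letters of a word. By (P1), the possible states at time $jT$ lie in a set of diameter at most $\delta$ that does not depend on $\xi$. There are therefore at most $\mathrm e^{\varepsilon T}$ possibilities for the next $T$ letters. This gives $|\mathcal W_{jT}|\le N_0\mathrm e^{\varepsilon jT}$, and other lengths cost at most a factor $|\mathcal A|^T$.
\end{proof}

\subsection{Paths accumulate on cycles}\label{ss:closing}

\begin{prop}\label{prop:cycles}
For almost every $\xi$ there are an open set $U\subseteq X$ and finitely many cycles such that:
\begin{enumerate}[(i)]
\item Every forward infinite $\xi$-path that meets $U$ converges to one of these cycles.
\item Every two-sided $\xi$-path that avoids $U$ also avoids $\Sigma_\xi$.
\item The closure of the set of states of any two-sided $\xi$-path contains a cycle.
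\end{enumerate}
\end{prop}

\begin{proof}
Let $k\geq1$ bound the degrees of the $q_h$, and fix $\varepsilon>0$ with $\mathrm e^\varepsilon\lambda^{1/(4k)}<1$. Countably many of the balls from Lemma~\ref{lem:count} cover all generic parameters. It therefore suffices to treat almost every $\xi$ in one ball $\mathcal B$, using the set $U$ attached to its center. Statement (i) is then \eqref{eq:trap}.

\smallskip\noindent\emph{Step 1: excluding parameters.}
The Remez inequality of Brudnyi and Ganzburg \cite{BG} implies that a nonzero polynomial $p$ of degree at most $k$ on $\R^m$ satisfies
\[
\vol\{\xi\in\mathcal B:|p(\xi)|\le\delta\sup\nolimits_{\mathcal B}|p|\}\le 4m\,\delta^{1/k}\vol\mathcal B\qquad(\delta>0).
\]
By \eqref{eq:nondeg} and compactness, $\sup_{\xi\in\mathcal B}|\ip{q_h(\xi,x)}{e}|$ is bounded below by a positive constant for $x\in D$ and $|e|=1$. Hence, uniformly over $x\in D$ and over comparisons,
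\[
\vol\{\xi\in\mathcal B:|f(\xi,x)|<\delta|e(x)|\}=O(\delta^{1/k}).
\]
Let $\mathcal R_\ell$ be the set of states obtained by applying a word of $\mathcal W_\ell$ to a state of the appropriate phase in $C\cup(\{o\}\times\Z/\tau\Z)$. This set does not depend on $\xi$ and has $O(\mathrm e^{\varepsilon\ell})$ elements. By the Borel--Cantelli lemma, for almost every $\xi\in\mathcal B$ there is $\ell_0\geq1$ such that
\begin{equation}\label{eq:margin}
|f(\xi,x)|\ge\lambda^{\ell/4}|e(x)|
\end{equation}
for all $\ell\ge\ell_0$, all $(x,\phi)\in\mathcal R_\ell$, and all comparisons of phase $\phi$. Fix such a $\xi$ and write $F=F_\xi$.

\smallskip\noindent\emph{Step 2: proof of (ii).}
Let $(x,\phi)$ lie on a two-sided path that avoids $U$. Apply the $\ell$ preceding choices of the path to $o$. This gives $(x_\ell,\phi)\in\mathcal R_\ell$ with $|x_\ell-x|=O(\lambda^\ell)$, by (P1). If $f(\xi,x)=0$, then $f(\xi,x_\ell)=O(\lambda^\ell)$, and \eqref{eq:margin} yields $|e(x_\ell)|=O(\lambda^{3\ell/4})$. So $e(x)=0$, and $(x,\phi)$ is not a tie.

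\smallskip\noindent\emph{Step 3: reduction of (iii) to a stability estimate.}
By (i), we may assume that the path avoids $U$. Let $Y_0$ be the closure of its set of states. By a diagonal argument, each state in $Y_0$ lies on a two-sided path in $Y_0$, which also avoids $U$. Thus $Y_0\cap\Sigma_\xi=\emptyset$ by (ii), and $F$ maps $Y_0$ continuously into itself.

Let $Y\subseteq Y_0$ be a minimal non-empty compact invariant set, and suppose for a contradiction that it contains no periodic point. Then no sequence of admissible choices along an orbit in $Y$ has $\tau$ consecutive idle terms, since these would return a state to itself. Every such sequence therefore gives a path that avoids $U$.

We claim that there are $c\in Y$ and $\delta>0$ such that
\begin{equation}\label{eq:stable}
|F^\ell w-F^\ell c|\le\rho^{-1}\lambda^{\ell/2}|w-c|\qquad\text{for all }\ell\ge0\text{ and all }w\in Y\text{ with }|w-c|\le\delta .
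\end{equation}
The claim gives the contradiction. Indeed, by minimality $|F^sc-c|\le\delta$ for some $s\ge1$. Taking $w=F^sc$ in \eqref{eq:stable} shows that $(F^{js}c)_j$ is a Cauchy sequence, and its limit is a periodic point in $Y$.

If $Y\cap C=\emptyset$, then by (P2) and (P3) the unique admissible choice is locally constant on $Y$. By compactness, any two sufficiently close states of $Y$ have the same choice. In this case \eqref{eq:stable} follows from (P1), for any $c\in Y$.

\smallskip\noindent\emph{Step 4: stability of collisions.}
Suppose that $C'=Y\cap C$ is not empty. We prove \eqref{eq:stable} for all $c\in C'$ at once. The idea is that two nearby orbits can make different choices only very close to another collision, where the estimate restarts.

Near a point of $C'$, the function $\eta$ equals the distance to that point. On the rest of $Y$ it is bounded below by a positive constant. So there is $\kappa_1$ with
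\begin{equation}\label{eq:eta}
\dist(w,C')\le\kappa_1\eta(w)\qquad\text{for all }w\in Y .
\end{equation}
Let $c\in C'$, and let $w\in Y$ have the same phase. Let $j=j(w,c)\le\infty$ be the first time at which $F^jw$ and $F^jc$ have no admissible choice in common. By (P1),
\begin{equation}\label{eq:before}
|F^\ell w-F^\ell c|\le\rho^{-1}\lambda^\ell|w-c|\qquad\text{for }\ell\le j .
\end{equation}

Assume that $\ell_0\le j<\infty$. For some comparison, the sign of $f$ (in $\{-1,0,1\}$) differs at $F^jw$ and $F^jc$. As $f(\xi,\cdot)$ is Lipschitz on $D$, its value at $F^jc$ is $O(\lambda^j|w-c|)$. Since $F^jc\in\mathcal R_j$, inequality \eqref{eq:margin} gives $\eta(F^jc)=O(\lambda^{3j/4}|w-c|)$. By \eqref{eq:eta} and \eqref{eq:before}, there is $c'\in C'$ with
\begin{equation}\label{eq:restart}
\max\big\{|F^jw-c'|,\ |F^jc-c'|\big\}\le\kappa_2\lambda^{3j/4}|w-c|,
\end{equation}
where $\kappa_2$ does not depend on $w$, $c$ or $j$.

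Choose $j_0\ge\ell_0$ with $\kappa_2\lambda^{j_0/4}\le\frac12$. By (P2), the continuity of $F$ and the finiteness of $C'$, there is $\delta\in(0,1)$ such that $|w-c|\le\delta$ implies $j(w,c)\ge j_0$. We now prove \eqref{eq:stable} by strong induction on $\ell$. If $\ell\le j$, it follows from \eqref{eq:before}. If $\ell>j$, then by \eqref{eq:restart} both $F^jw$ and $F^jc$ lie within $\frac12\lambda^{j/2}|w-c|\le\delta$ of $c'$. We apply the induction hypothesis at $c'$ to each of them, with $\ell-j<\ell$ steps, and obtain
\[
|F^\ell w-F^\ell c|\le2\cdot\rho^{-1}\lambda^{(\ell-j)/2}\cdot\tfrac12\lambda^{j/2}|w-c|=\rho^{-1}\lambda^{\ell/2}|w-c| .\qedhere
\]
\end{proof}

\subsection{Tokens converge to cycles}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
Fix a generic $\xi$ for which Proposition~\ref{prop:cycles} holds in every environment. Almost every $\xi$ qualifies, because there are countably many environments. An input in $\F^{n\times d}$ stays in $\F^{n\times d}$. By \eqref{eq:noties}, all tokens attended to by a given head at a given layer have the same value.

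We use induction on $i$. Leaders, including $x_1$, are eventually constant with a value in $\F^d$. Suppose that $x_i$ is not a leader, and that the earlier tokens have limit orbits $(p_j^t)$ in $\F^d$ with a common period $\tau$. Take
\[
P_\phi=\{p_j^\phi:j\in\mathcal N_i\setminus\{i\}\},\qquad o=x_i^0 .
\]
At layer $t$, give head $h$ the label $*$ if $y_{i,h}^t=x_i^t$. Otherwise give it the label $p_j^t$ for some $j\in\mathcal C_{i,h}^t$. Call the resulting choice $a_t$, and put $w_t=(x_i^t,t\bmod\tau)$. Each step either fixes $x_i^t-o\in W$, or contracts it by the factor $\rho$ and adds a bounded vector. We can thus choose $R$ so that all $w_t$ lie in $X$. The sequence $(w_t,a_t)$ has two properties:
\begin{enumerate}[(1)]
\item The error $\epsilon_t=|w_{t+1}-g_{a_t}(w_t)|$ tends to zero, and it vanishes at idle steps.
\item If $(w_t,a_t)\to(w,a)$ along a subsequence, then $a$ is admissible at $w$.
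\end{enumerate}

Since $x_i$ is not a leader, every run of idle steps is finite. A block of $\tau$ idle steps returns the state to itself. Delete such blocks until every run has length less than $\tau$, and renumber. The \emph{reduced} sequence is infinite and still satisfies (1) and (2).

By compactness, some shifts of the reduced sequence, by times tending to infinity, converge coordinatewise to a two-sided sequence. By (1) and (2), the limit is a $\xi$-path. Its states are accumulation points of $(w_t)$. The set of accumulation points is closed, so by Proposition~\ref{prop:cycles}(iii) it contains a cycle.

By (2), there is $\delta>0$ such that, for large $t$, the choice $a_t$ is admissible at any point of this cycle within distance $\delta$ of $w_t$. Start at a late time at which $w_t$ is very close to a point $\bar w_t$ of the cycle, and continue with $\bar w_{t+1}=F_\xi(\bar w_t)$. As long as $d_t=|w_t-\bar w_t|\le\delta$, we have
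\begin{equation}\label{eq:lock}
d_{t+1}=d_t\ \text{ at idle steps},\qquad d_{t+1}\le\rho\,d_t+\epsilon_t\ \text{ at the other steps}.
\end{equation}
Once $\epsilon_t\le(1-\rho)\delta$ for all later $t$, the bound $d_t\le\delta$ persists. Infinitely many steps are not idle, so $d_t\to0$.

The period of the cycle is a multiple of $\tau$. The choices made during one late period therefore include one that is not idle. Their composition is a contraction of $o+W$ with coefficients in $\F$, and it fixes a point of the cycle. This point is the unique solution of a linear system over $\F$. Hence the cycle has coordinates in $\F$.

It remains to restore the deleted blocks. If there are finitely many, then $x_i$ is asymptotically periodic. If there are infinitely many, then by (2) for the original sequence, the cycle has a point $(\bar x,\phi)$ such that the idle choice is admissible at $\bar x$ in every phase. By (P4) the cycle is $\{\bar x\}\times\Z/\tau\Z$. The token does not move during the deleted blocks, so $x_i^t\to\bar x$.
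\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Remark~\ref{rem:vocab}]
We use $\xi=(\theta,u)$ and $q_h(\xi,x)=A_h(\theta)(x+u)$, with the following families.
\begin{enumerate}[(a)]
\item There is no parameter $\theta$, and $A_h(\theta)=A_h$.
\item Here $\theta=(Q_h,K_h)_{h\in[H]}$ and $A_h(\theta)=K_h^\top Q_h$.
\item Here $\theta=G\in\R^{d\times d}$ and $A_h(\theta)=G^\top A_hG$.
\end{enumerate}
In each case, for every $e\ne0$ some $\theta$ has $A_h(\theta)^\top e\ne0$. So \eqref{eq:nondeg} holds.

Let $E\in\R^{N\times d}$ be an embedding of a vocabulary of $N$ words, and include its entries in $\F$. By Theorem~\ref{thm:query}, for almost every $(\theta,u)$, statement (i) holds for the weights $A_h(\theta)$ and all texts in the translated embedding $E+\mathbf 1u^\top$. The pairs $(\theta,E)$ for which (i) fails for some text form a Borel set. By Fubini's theorem and the translation invariance of Lebesgue measure, this set is null.

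Thus (i) holds for almost every $\theta$, every $N$, almost every $E$, and all texts. Taking the text that lists each word once gives (i) for almost every input. This settles cases (a) and (b). In case (c), pick one invertible $G$ outside the exceptional set. The values are scalar, so $z\mapsto Gz$ maps trajectories for the matrices $G^\top A_hG$ to trajectories for the matrices $A_h$, and it preserves null sets.

For (ii), let $W=\R^d$. We showed that each limit point of a non-leader is the fixed point of a contraction
\[
x\mapsto Tx+\sum_kT_kp_k,\qquad T+\sum_kT_k=I .
\]
Here the $p_k$ are limit points of earlier tokens, and $T$ and the $T_k$ are integer polynomials in the $\Gamma_h$. The fixed point is $\sum_k(I-T)^{-1}T_kp_k$, with coefficients that sum to $I$. Induction on $i$ gives (ii), with the $B_j$ in the smallest ring that contains $I$ and the $\Gamma_h$ and is closed under inverting invertible matrices. This ring is countable, so (ii) is also a Borel condition, and the same Fubini argument applies.
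\end{proof}

The theorem also identifies the only possible source of non-periodic behavior when there is no mask.

\begin{corollary}\label{cor:unmasked}
Under the hypotheses of Theorem~\ref{thm:main}, replace $j\le i$ by $j\in[n]$ in \eqref{eq:model-b}. For almost every input, either all tokens are asymptotically periodic, or there is a cyclic list of two or more distinct tokens, each of which attends to the next at infinitely many layers.
\end{corollary}

\begin{proof}
Fix $\xi$ as in Theorem~\ref{thm:query} and an input in $\F^{n\times d}$. Let $\mathcal N_i$ consist of $i$ and the indices to which token $i$ attends infinitely often. If there is no cyclic list, we can relabel the tokens so that $\mathcal N_i\subseteq[i]$. From some layer on, the trajectory obeys \eqref{eq:query} with this mask, and its values lie in $\F^{n\times d}$. Theorem~\ref{thm:query} applies, and we conclude by Fubini's theorem as before.
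\end{proof}

\section{Characterization of cluster points via leaders}\label{sec:leaders}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
The assertions are Borel conditions. They are preserved by the translation and the linear change of variables used above. We may therefore work in the setting of the proof of Theorem~\ref{thm:query}, with $\mathcal N_i=[i]$, $W=\R^d$, and $q_h(\xi,x)$ in place of $A_hx$ in \eqref{eq:FL}.

\smallskip\noindent\emph{Step 1: exponential convergence.}
Suppose that token $i$ is idle at some layer. Earlier tokens with the same value are then idle too. Every other earlier token has a strictly smaller score than token $i$, for each query of token $i$. Such a token moves to a convex combination of tokens that precede $i$, with weight at least $1-\gamma$ on itself. Its scores therefore remain strictly smaller. So token $i$ is idle at the next layer, and by induction it is a leader.

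A non-leader is thus never idle. The error $\epsilon_t$ in \eqref{eq:lock} is at most a constant times the largest distance from an earlier token to its limit orbit. By induction on $i$, \eqref{eq:lock} gives exponential convergence.

\smallskip\noindent\emph{Step 2: only the leaders matter.}
For scalar values, the coefficients in Theorem~\ref{thm:main}(ii) are non-negative numbers. Hence the limit orbit of token $i$ and all the sets $P_\phi$ lie in $\co(L)$, and $L\subseteq P_\phi$. At a state $(x,\phi)$ of the limit cycle, each head has a unique maximizing point in $P_\phi\cup\{x\}$. A linear function attains its maximum over $\co(L)$ on $L$, so this point belongs to $L$. The limit orbit is therefore a periodic orbit of $\Phi_L$.

\smallskip\noindent\emph{Step 3: finiteness.}
Every periodic point of $\Phi_L$ is a convex combination of points of $L$. Consider the environment with $\tau=1$, $P_0=L$ and $\co(L)\subseteq D$. Each periodic orbit of $\Phi_L$, with its labels in $L$, is a two-sided path. By Proposition~\ref{prop:cycles}(i), only finitely many of these orbits meet $U$.

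Let $Y$ be the closure of the union of the others. Its points lie on two-sided paths that avoid $U$, so $Y$ contains no ties by Proposition~\ref{prop:cycles}(ii). By compactness, there is $\delta>0$ such that $\Phi_L$ is a single homothety of ratio $1-\gamma$ on each ball of radius $\delta$ centered in $Y$. By continuity, $\Phi_L(Y)=Y$. Cover $Y$ with $N_0$ such balls. Their images under $\Phi_L^t$ are $N_0$ balls of radius $(1-\gamma)^t\delta$ that still cover $Y$. Letting $t\to\infty$ shows that $Y$ has at most $N_0$ points.
\end{proof}

\section{The role of leaders in finite-state computation}\label{sec:program}

We now prove Theorem~\ref{thm:program}. Proportional heads have a positive ratio and attend to the same tokens, so we merge them by adding their weights $\gamma_h$. We may thus assume that $H\ge2$ and that no two $A_h$ are proportional. All $A_h$ are invertible, and $d\ge5$.

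\subsection{Two heads can share the work}

\begin{lemma}\label{lem:split}
There are $x,e,u_1,u_2\in\R^d$ such that the vectors $n_h=A_hx$ are pairwise linearly independent, and
\[
u_1+u_2=x,\qquad\ip{n_h}{u_h}=0,\qquad\ip{A_he}{u_h}=1\qquad(h=1,2).
\]
\end{lemma}

\begin{proof}
The matrix $D_c=A_2^\top-cA_1^\top$ is singular for finitely many $c\in\R$. Choose $x\ne0$ that is not an eigenvector of any $A_k^{-1}A_h$ with $k\ne h$, and such that $A_2^\top x$ is outside the range of every singular $D_c$. These conditions exclude finitely many proper subspaces. The $n_h$ are then pairwise independent.

Put $T_h=n_h^\perp$ and $T=T_1\cap T_2\ne\{0\}$, and write $x=u_1+u_2$ with $u_h\in T_h$. Since $\ip{n_2}{x}>0$, we have $u_1\notin T$, so $T_1=\R u_1\oplus T$. We are free to replace $(u_1,u_2)$ with $(u_1+p,u_2-p)$ for any $p\in T$. If some $p$ makes $A_1^\top(u_1+p)$ and $A_2^\top(u_2-p)$ linearly independent, then the required $e$ exists.

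Suppose that there is no such $p$. Then the linear map
\[
T_1\ni su_1+p\longmapsto(A_1^\top)^{-1}A_2^\top(su_2-p)
\]
sends every vector with $s\ne0$ to a multiple of itself. It therefore equals $-c$ times the identity on $T_1$, for some $c\in\R$. This means that $D_c$ vanishes on $T$ and that $D_cu_1=A_2^\top x$, contrary to the choice of $x$.
\end{proof}

\subsection{Construction of the prompt}

\begin{proof}[Proof of Theorem~\ref{thm:program}]
\emph{Step 1: the transition table.}
Let $a_h=n_h/\|n_h\|+a_0$, with $a_0$ chosen so that $\sum_h\gamma_ha_h=\gamma x$. Then $x$ is a convex combination of the $a_h$ with positive weights, and
\begin{equation}\label{eq:base}
\ip{n_h}{a_h}>\ip{n_h}{a_k}\quad(k\ne h),\qquad\ip{n_h}{a_h}>\ip{n_h}{x}.
\end{equation}
Write $e=v_1+v_2$ with $v_h\perp n_h$. For $h=1,2$ and $s\in[N]$, set
\[
p_{h,s}=\gamma_h^{-1}\Big(\kappa s\,u_h+\big(\pi(s)-(1-\gamma)s\big)v_h\Big),\qquad m_{h,s}=\ip{A_he}{p_{h,s}} .
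\]
Fix $\kappa>0$ so large that $m_{h,s}$ is strictly increasing in $s$. Define
\[
\beta_{h,1}=0,\qquad\beta_{h,s+1}=\beta_{h,s}-\big(s+\tfrac12\big)(m_{h,s+1}-m_{h,s}).
\]
The increments of $j\mapsto s\,m_{h,j}+\beta_{h,j}$ have the sign of $s-j-\frac12$, so this function has its unique maximum at $j=s$. As $n_1$ and $n_2$ are independent, there are vectors $r_{h,s}$ with $\ip{n_h}{r_{h,s}}=\beta_{h,s}$ and $\gamma_1r_{1,s}+\gamma_2r_{2,s}=0$.

For large $B>0$, define $2N+H-2$ points and $N$ segments by
\begin{gather*}
y_{h,s}=Ba_h+p_{h,s}+B^{-1}r_{h,s}\quad(h=1,2),\qquad y_{h,s}=Ba_h\quad(h\ge3),\\
J_s=\{bx+se:\ B\le b\le B+\kappa N/\gamma\}.
\end{gather*}
Let $z=bx+se\in J_s$, and let $z'$ lie in any of the segments. As $B\to\infty$,
\begin{align*}
\ip{A_hz}{y_{k,j}}&=B^2\ip{n_h}{a_k}+O(B),\\
\ip{A_hz}{z'}&=B^2\ip{n_h}{x}+O(B),\\
\ip{A_hz}{y_{h,j}-Ba_h}&=s\,m_{h,j}+\beta_{h,j}+O(B^{-1})\qquad(h=1,2).
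\end{align*}
The last line uses $p_{h,j}\perp n_h$. By \eqref{eq:base} we can fix $B$ so that, for every $z\in J_s$, head $h$ strictly prefers $y_{h,s}$ to all the other points and segments. The token $z$ then moves to
\[
(1-\gamma)z+\sum_h\gamma_hy_{h,s}=\big((1-\gamma)b+\gamma B+\kappa s\big)x+\pi(s)e\ \in J_{\pi(s)} .
\]

\emph{Step 2: turning the table into leaders.}
Since $d>2H$, some $g\ne0$ is orthogonal to all the vectors $A_hx$ and $A_he$. Assign distinct positive numbers $c_{h,s}$ to the points with $h\ne2$, so that $c_{h,s}$ does not depend on $s$ when $h\ge3$. Define $c_{2,s}$ by $\sum_h\gamma_hc_{h,s}=0$. The numbers $c_{2,s}$ are negative and distinct.

Replace each $y_{h,s}$ with $y_{h,s}+\Lambda c_{h,s}g$. This changes neither the scores nor the updates computed in Step~1. The prompt is the list of these points in order of non-decreasing $|c_{h,s}|$. In head $k$, a point with coefficient $c$ gives a point with coefficient $c'$ the score
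\[
\Lambda^2cc'\ip{A_kg}{g}+O(\Lambda).
\]
If the second point comes earlier, then $c'\ne c$ and $|c'|\le|c|$, so $cc'<c^2$. For large $\Lambda$, every head of every prompt token therefore strictly prefers that token.

\emph{Step 3: stability.}
The vectors $x$ and $e$ are independent, because $\ip{A_1x}{u_1}=0$ and $\ip{A_1e}{u_1}=1$. Choose $\psi$ with $\psi(x)=0$ and $\psi(e)=1$, and put $x_s=Bx+se$. All the preferences above are strict on compact sets. They persist when every token is moved by at most some $\varepsilon>0$, which does not depend on the number of tokens. With the same attention pattern, the updates are the same convex combinations, so the perturbation never exceeds $\varepsilon$. It remains to decrease $\varepsilon$ so that $\varepsilon\|\psi\|<1/4$.
\end{proof}

\section{Conclusions and perspectives}\label{sec:conclusion}

For causal hardmax transformers with dissipative values, general attention matrices and several heads change the clustering picture of \cite{AFZ} in a precise way. For almost every input the limit is still a finite set, but the tokens may cycle through it. With scalar values, the leaders determine this set, and they can encode any finite-state map in it. Three problems remain open.

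\subsection*{Removing the mask}
We do not know whether Theorem~\ref{thm:main}(i) holds for unmasked attention. By Corollary~\ref{cor:unmasked}, a counterexample of positive measure would need tokens that keep attending to one another. Their limits could then depend on the queries through infinitely many decisions, and need not lie in a fixed countable field.

\subsection*{Heads that write to different subspaces}
Assumption~\ref{ass} allows low-rank value matrices only if they share a range. When the ranges differ, one component of a token can rest for arbitrarily long times while another moves. Our deletion of idle blocks does not cover this situation.

\subsection*{Softmax attention and nonlinear sublayers}
The proof uses that a layer has finitely many affine branches that do not expand distances. Softmax weights, layer normalization and feed-forward sublayers need not preserve this structure. A natural first question is whether asymptotic periodicity survives for softmax attention whose temperature tends to zero with depth, as in the rescaled dynamics of \cite{GLPR}.

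\begin{thebibliography}{99}

\bibitem{AFZ} A.~Alcalde, G.~Fantuzzi, and E.~Zuazua. Clustering in pure-attention hardmax transformers and its role in sentiment analysis. \emph{SIAM J. Math. Data Sci.}, 7(3):1367--1393, 2025.

\bibitem{AGR} A.~Alcalde, B.~Geshkovski, and D.~Ruiz-Balet. Attention's forward pass and Frank--Wolfe. In \emph{ICML}, 2026. arXiv:2508.09628.

\bibitem{Altafini} C.~Altafini. Asymptotic analysis of discrete-time self-attention dynamics in transformers. arXiv:2610.13518, 2026.

\bibitem{BG} Yu.~A. Brudnyi and M.~I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR-Izv.}, 7:345--356, 1973.

\bibitem{Buzzi} J.~Buzzi. Piecewise isometries have zero topological entropy. \emph{Ergodic Theory Dynam. Systems}, 21:1371--1377, 2001.

\bibitem{CGMU} E.~Catsigeras, P.~Guiraud, A.~Meyroneinc, and E.~Ugalde. On the asymptotic properties of piecewise contracting maps. \emph{Dyn. Syst.}, 31:107--135, 2016.

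\bibitem{Chazelle} B.~Chazelle. Diffusive influence systems. \emph{SIAM J. Comput.}, 44:1403--1442, 2015.

\bibitem{GP} J.~P. Gaiv\~ao and B.~Pires. Multi-dimensional piecewise contractions are asymptotically periodic. arXiv:2405.08444, 2024.

\bibitem{Geiping} J.~Geiping et al. Scaling up test-time compute with latent reasoning: a recurrent depth approach. arXiv:2502.05171, 2025.

\bibitem{GLPR} B.~Geshkovski, C.~Letrouit, Y.~Polyanskiy, and P.~Rigollet. The emergence of clusters in self-attention dynamics. In \emph{NeurIPS}, 2023.

\bibitem{HL} A.~Hsu and R.~Lai. Training-free universal approximation by prompting random transformers. arXiv:2608.09558, 2026.

\bibitem{KPR} N.~Karagodin, Y.~Polyanskiy, and P.~Rigollet. Clustering in causal attention masking. In \emph{NeurIPS}, 2024.

\bibitem{Lang} S.~Lang. \emph{Algebra}. Revised third edition, Springer, 2002.

\bibitem{MJ} J.~D. Mireles James. From low-dimensional chaos to high-dimensional dynamics in self-attention systems. arXiv:2611.29951, 2026.

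\bibitem{Nguyen} T.~T. Nguyen, D.-T. Pham, H.-S. Do, T.~M. Nguyen, and T.~N. Vo. Two-clustering regime of token dynamics in causal attention. arXiv:2611.18088, 2026.

\bibitem{Pendharkar} A.~Pendharkar. Gradient flow structure and quantitative dynamics of multi-head self-attention. arXiv:2605.04279, 2026.

\bibitem{RST} \'A.~Rodr\'iguez Abella, J.~P. Silvestre, and P.~Tabuada. The asymptotic behavior of attention in transformers. arXiv:2412.02682, 2024.

\bibitem{Yi} J.~Yi. Attention can hold tokens apart: stable clusters beyond the value spectrum in causal self-attention. arXiv:2611.39030, 2026.

\bibitem{ZA} Z.~Zhong and J.~Andreas. Algorithmic capabilities of random transformers. In \emph{NeurIPS}, 2024. arXiv:2410.04368.

\end{thebibliography}

\end{document}
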